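# Resonant Angles for Low-Rank Feature Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rotating an image changes the number of channels that a factored grid needs to store it. Yi, Zeng, Buchanan and Ma quantified this for a square at 45°, and proposed learning the rotation. We ask how the cost depends on the angle. We (1) prove that every bounded image of bounded variation has optimal $F$-channel squared error $(W^2+o(1))/F$, where $W$ is determined by a billiard played on the image's edges, and (2) show that $W$ can be discontinuous in the angle. For the square, 45° is an isolated easy case: every angle in $[19.1^\circ,45^\circ)$ is harder, by up to 2.1 dB. No convex shape has a deeper dip. For an ellipse, dips occur at a dense set of angles. These dips trap alignment: with two or more channels, the 45° square is a spurious local minimum of joint optimization over rotation and factors.

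## 1. Introduction

A factored grid sees an image through its rows and columns. An oblique edge crosses many of both, and is expensive to store. Yi et al. [1] made this precise for a square rotated by $\pi/4$: on an $n\times n$ grid, $F\lesssim n^{2/19}$ channels leave a mean squared error of order at least $1/F$. Their method, TILTED, avoids this cost by optimizing the rotation together with the factors.

Such a method descends a landscape whose height is the approximation error at each angle. *What is this landscape?* One might expect each piece of edge to add a cost depending on its slope, so that the square becomes steadily harder as it turns toward 45°. In fact, distant edges interact whenever they share a row or a column, and this changes the leading term of the error. We make three contributions.

**(1)** We find the exact asymptotic error for every bounded image of bounded variation (Theorem 1). The result holds on pixel grids whenever $F\to\infty$ and $F=o(n)$.

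**(2)** For convex shapes, we show that the constant is a continuous function of the shape minus a correction from periodic billiard orbits, and we bound the correction sharply (Theorem 2). For the square, we compute the constant at every angle (Theorem 3).

**(3)** We show that adding channels creates local minima for alignment. Two channels suffice for the square, and for an ellipse the local minima become dense (Theorem 4).

## 2. Related Work

### 2.1. Rank and Transformations of Domain

Zhang et al. [2] rectify textures by minimizing the nuclear norm over transformations. They observed experimentally that a fixed-rank variant fails when the rank is chosen incorrectly. Yi et al. [1] diagonalize the square at $\pi/4$, prove a recovery guarantee for one channel, and list overparameterized models as future work. Recent work studies how numerical rank depends on coordinates for smooth fields [3] and smoothed edges [4].

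### 2.2. Singular Values of Discontinuous Kernels

Birman and Solomyak [5] found spectral asymptotics for kernels that are singular on the diagonal; see [6] for recent extensions. A single monotone edge reduces to a weighted Volterra operator, whose asymptotics are known [7]. Lomakina [8] gives estimates for the region between two increasing curves. For Hankel operators, separated singularities contribute independently [9].

The exact constants in these works are sums or integrals of local quantities. We know of no earlier asymptotic formula for a general convex indicator, or for a kernel of bounded variation. Our proof uses two classical devices: computing traces of powers [10], and passing to the limit from a dense class of kernels [5].

### 2.3. Billiards and Graph Spectra

The dynamics that we need is the *chess billiard*, which John [11] used to study the Dirichlet problem for the wave equation. It also governs internal waves, where the tilted square is a standard example [12]. Periodic orbits of the ordinary billiard affect the second term of Weyl's law for the Laplacian [13]. Here, periodic orbits affect the first term.

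We integrate over orbits in the manner of Feldman and Moore [14]. We compare nuclear norms using Coulson's integral [15], as Lieb and Loss did for magnetic flux through a ring [16].

## 3. Low-Rank Grids Play Billiards

As in the model problem of [1], we work in two dimensions and omit the decoder. An image is a function $X(x,y)$ of a *row* $x$ and a *column* $y$. Its optimal error with $F$ channels is

$$E_F(X)=\min_{u_i,v_i}\Big\|X-\sum_{i=1}^F u_i(x)v_i(y)\Big\|_{L^2}^2=\sum_{k>F}\sigma_k(X)^2,$$

where the $\sigma_k(X)$ are the singular values of the operator with kernel $X$.

Let $\Gamma$ be the set of edge points of $X$ whose tangent is *oblique*, meaning parallel to neither axis. Let $j(x,y)=X(x+,y)-X(x-,y)$ be the jump there. Joining row $x$ to column $y$ whenever $(x,y)\in\Gamma$ gives a bipartite graph with countable components.

A thin band of columns meets an edge in a thin band of rows. We record the relative widths of these bands by a positive function $\rho$ on each component, satisfying $\rho(x)=|dx/dy|\,\rho(y)$ for $(x,y)\in\Gamma$. Each component then carries a matrix

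$$A(x,y)=j(x,y)\sqrt{\rho(x)\rho(y)}\quad\text{on }\Gamma,\qquad A(x,y)=0\quad\text{elsewhere}.\tag{3.1}$$

With $|A|=(A^*A)^{1/2}$, set

$$W(X)=\frac1\pi\int\frac{|A|(y,y)}{\rho(y)}\,dy.\tag{3.2}$$

The integrand does not depend on the normalization of $\rho$.

**Theorem 1** (informal version of Theorem A.1). *Every bounded image of bounded variation satisfies*

$$k\,\sigma_k(X)\to W(X),\qquad F\,E_F(X)\to W(X)^2.$$

*The second limit persists on $n\times n$ grids when $F=o(n)$.*

For a single monotone edge, $A$ is a scalar, and (3.2) is the classical constant $\frac1\pi\int|j|\sqrt{|dx\,dy|}$. For a convex shape, a component is traced by a ball that crosses the shape alternately along rows and columns. This is the chess billiard. We call the shape *resonant* if a set of columns of positive measure lies on closed orbits.

**Theorem 2** (informal version of Theorem A.2). *There is a continuous function $\overline W$ of a convex shape such that*

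$$\tfrac\pi4\,\overline W\le W\le\overline W,$$

*with $W<\overline W$ exactly for resonant shapes. As a noncircular ellipse rotates, $W$ has a discontinuity and a strict local minimum at each of a countable dense set of angles, and is continuous elsewhere.*

The ellipse thus has a landscape like Thomae's function turned upside down. Now let $X_\nu$ be the square $[-1/\sqrt2,1/\sqrt2]^2$ of [1], rotated by $\nu$.

**Theorem 3** (informal version of Theorem A.3). *We have $W(X_{\pi/4})=2/\pi$. For $0<\nu<\pi/4$, the constant is an explicit integral of the Rogers–Ramanujan series, and*

$$\frac8{\pi^2}\sqrt{\sin2\nu}\le W(X_\nu)\le\frac8{\pi^2}\cos\Big(\frac\pi4-\nu\Big).\tag{3.3}$$

Both bounds tend to $8/\pi^2$ as $\nu\uparrow\pi/4$, and this supremum is never attained. The square therefore has no hardest angle. At 45° it attains the extreme ratio $\pi/4$ in Theorem 2, which is a gain of $20\log_{10}(4/\pi)\approx2.1$ dB. Every angle with $\pi^2/16<\sin2\nu<1$ is asymptotically harder than 45°, including all of $[19.1^\circ,45^\circ)$.

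For fixed $F$, the error is continuous in the angle. Resonances then appear as wells in the joint objective

$$\mathcal L_F(\phi,U,V)=\|X-(UV^*)\circ\tau_\phi\|_{L^2}^2,\tag{3.4}$$

where $\tau_\phi$ is a rotation and $U,V$ each have $F$ columns in $L^2(\mathbb R)$.

**Theorem 4** (informal version of Theorem A.4). *The angle $\pi/4$ is a strict local maximum of $\nu\mapsto E_F(X_\nu)$ for $F=1$, and a strict local minimum for every $F\ge2$. For a noncircular ellipse, the angles of the local minima of (3.4) become dense as $F\to\infty$.*

TILTED learns its rotations with a channel-limited model before training a larger one. Theorem 4 gives a reason for this schedule in the model problem: additional channels can remove the direction of descent.

## 4. Conclusion

The asymptotic cost of storing an image in a low-rank grid is determined by how its edges connect rows to columns. For convex shapes, closed orbits lower this cost and can trap alignment. Our results concern one coordinate frame and no decoder. We do not know the corresponding constant for a sum of grids in several frames, or the rate of convergence in Theorem 1. The discontinuities show that this convergence cannot be uniform in the angle.

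## Appendix A. Proofs for Section 3

**Notation.** We write $\mathcal T_X$ for the operator with kernel $X$, $\|\cdot\|_*$ for the nuclear norm, and $\delta_v$ for a coordinate vector. Put $\Phi(\lambda)=\lambda/(1+\lambda)$. We use the following standard facts.

- **Ky Fan and Mirsky.** $\sigma_{k+l-1}(X+Y)\le\sigma_k(X)+\sigma_l(Y)$, and $\sum_k(\sigma_k(X)-\sigma_k(Y))^2\le\|X-Y\|_{L^2}^2$.
- **Karamata** [18, Theorem 1.7.4]. If $\sigma_k\downarrow0$ and $h\sum_k\Phi(\sigma_k^2/h^2)\to\pi w/2$ as $h\downarrow0$, where $w\ge0$, then $k\sigma_k\to w$.
- **Monotone convergence of forms** [19]. If the forms of bounded operators $H_n\ge0$ increase to the form of a self-adjoint operator $H$, then $(1+H_n)^{-1}\to(1+H)^{-1}$ strongly.
- **Carleman** [20]. A Jacobi matrix with positive off-diagonal entries $a_r$ is essentially self-adjoint on finitely supported vectors if $\sum1/a_r$ diverges at each infinite end.
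- **Kato–Temple** [21]. Let $S$ be bounded and self-adjoint, $\|g\|=1$, and $r=\langle g,Sg\rangle$. If $(r-d,r+d)$ contains exactly one spectral point $\lambda$, then $|\lambda-r|\le\|Sg-rg\|^2/d$.
- **Coulson** [15]. For trace-class $A$, $\ \pi\|A\|_*=\int_0^\infty\log\det(1+t^2A^*A)\,t^{-2}dt$.

**Problem setup.** Both $\sigma_k$ and $W$ scale linearly under dilation of the image, so we develop the general theory on $(0,1)^2$. Call a bounded Borel image *admissible* if:

- $\int\operatorname{Var}X(\cdot,y)\,dy<\infty$, where $\operatorname{Var}$ is the essential variation;
- there are countably many $C^1$ functions $\psi_i$, defined on open intervals, such that for almost every $y$, every jump point of $X(\cdot,y)$ is some $\psi_i(y)$.

Admissible images form a vector space.

Cut the graphs $x=\psi_i(y)$ into countably many disjoint Borel pieces of two kinds. On a *flat* piece, $\psi_i'=0$. On an *oblique* piece, $\psi_i$ agrees with a bi-Lipschitz $C^1$ diffeomorphism of $\mathbb R$. Let $\Gamma$ be the union of the oblique pieces. It is harmless to include points where $j=0$.

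On each oblique piece, put $|dx|=|\psi_i'|\,|dy|$ and $\sqrt{|dx\,dy|}=|\psi_i'|^{1/2}|dy|$. These measures do not depend on the choice of cover, because two $C^1$ functions have equal derivatives almost everywhere on the set where they agree.

Every bounded $X\in BV$ is admissible, and satisfies

$$\int_\Gamma j^2\,|dx|<\infty.\tag{A.1}$$

Indeed, by [17, Theorems 3.78, 3.103 and 3.108], its jump set is covered by countably many $C^1$ curves up to zero length, and its jump is integrable with respect to length. Its slices have integrable variation, and almost every slice has exactly the jumps inherited from $X$. By Sard's theorem, almost every column avoids the points of these curves where $dy=0$.

It is convenient to define $W$ by duality:

$$W(X)=\frac1\pi\sup_Z\int_\Gamma Z\,j\,\sqrt{|dx\,dy|}.\tag{A.2}$$

Here $Z$ ranges over real Borel functions on $\mathbb R^2$ all of whose finite submatrices, with distinct rows and distinct columns, have operator norm at most one. Lemma A.1 shows that (A.2) agrees with (3.2).

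Formula (A.2) makes $W$ a seminorm. Since $\sum_yZ(x,y)^2\le1$, the Cauchy–Schwarz inequality gives

$$\pi W(X)\le[X],\qquad\text{where }[X]^2=\int_\Gamma j^2\,|dy|<\infty.\tag{A.3}$$

### A.1. Proofs for Theorem 1

**Theorem A.1.** *Let $X\in BV(\mathbb R^2)$ be bounded and supported in $[0,1]^2$. Then $k\sigma_k(X)\to W(X)$ and $FE_F(X)\to W(X)^2$.*

*Let $\mathbf X_n$ be its $n\times n$ matrix of pixel averages. As $n\to\infty$, with $F\to\infty$ and $F=o(n)$,*

$$\min_{\operatorname{rank}\mathbf Y\le F}\frac{\|\mathbf X_n-\mathbf Y\|_{\mathrm F}^2}{n^2}=\frac{W(X)^2+o(1)}F,\qquad\|\mathbf X_n\|_*=(W(X)+o(1))\,n\log n.$$

*For a convex indicator, one may instead take a point sample in each pixel.*

*Proof.* Let $e(x)=\frac12-\{x\}$ be the sawtooth function, which jumps by $1$ at each integer. A *step image* is a finite sum

$$M(x,y)=\sum_{i=1}^Na_i(y)\,e(x-\psi_i(y)),\tag{A.4}$$

where each $\psi_i$ is a bi-Lipschitz $C^1$ diffeomorphism and $a_i$ is continuous with compact support in $(0,1)\cap\psi_i^{-1}(0,1)$. Step images are admissible and satisfy (A.1).

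We can make $[X-M]$ arbitrarily small. To do so, keep finitely many oblique pieces of $X$, and approximate the jump on each piece in $L^2(dy)$ by a function $a_i$.

Lemma A.3 gives $k\sigma_k(M)\to W(M)$. Lemma A.2 gives $\limsup k\sigma_k(X-M)\le3[X-M]$. For $0<\varepsilon<1$, Ky Fan's inequality therefore yields

$$\frac{W(M)}{1+\varepsilon}-\frac{3[X-M]}\varepsilon\le\liminf k\sigma_k(X)\le\limsup k\sigma_k(X)\le\frac{W(M)}{1-\varepsilon}+\frac{3[X-M]}\varepsilon.$$

Let $[X-M]\to0$, so that $W(M)\to W(X)$ by (A.3), and then let $\varepsilon\to0$. This proves the first limit. Summing squares proves the second.

Let $\tilde X_n$ be the piecewise constant image with pixel values $\mathbf X_n$, so that $\sigma_k(\mathbf X_n)=n\sigma_k(\tilde X_n)$. Boundedness and the $L^1$ Poincaré inequality give $\|X-\tilde X_n\|_{L^2}^2=O(1/n)$. The same bound holds for point samples of a convex indicator, since $O(n)$ pixels meet its boundary. Mirsky's inequality now gives

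$$\big|E_F(X)^{1/2}-E_F(\tilde X_n)^{1/2}\big|=O(n^{-1/2}),\qquad\sum_{k\le n}|\sigma_k(X)-\sigma_k(\tilde X_n)|=O(1).$$

Both discrete claims follow. ∎

#### A.1.1. Supporting Results

**Lemma A.1.** *Let $X$ be admissible and satisfy (A.1).*

*(i) On almost every component, $\rho$ exists and is unique up to scale. The matrix (3.1), with domain $\{v\in\ell^2:Av\in\ell^2\}$, is closed, and its domain contains every $\delta_y$.*

*(ii) Let $f(v,v')\ge0$ be a Borel function of two vertices in the same component, homogeneous of degree one in $\rho$. With $dv$ denoting Lebesgue measure on rows and columns,*

$$\int\sum_{v'}f(v,v')\frac{dv}{\rho(v)}=\int\sum_{v'}f(v',v)\frac{dv}{\rho(v)}.\tag{A.5}$$

*(iii) Formulas (3.2) and (A.2) agree.*

*Proof.* Walks in the graph are described by countably many compositions of the maps $\psi_i^{\pm1}$. These preserve null sets, so we may discard all components that meet a given null set.

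A closed walk gives a fixed point of one of these compositions. A $C^1$ map has derivative $1$ at almost every fixed point, so $\rho$ is consistently defined. Moreover,

$$\int\sum_y\frac{A(x,y)^2}{\rho(x)^2}\,dx=\int_\Gamma j^2|dy|,\qquad\int\sum_x\frac{A(x,y)^2}{\rho(y)^2}\,dy=\int_\Gamma j^2|dx|.$$

Thus the rows and columns of $A$ are square summable on almost every component, which proves (i).

For (ii), partition the pairs $(v,v')$ into Borel pieces of the graphs of these compositions. On each piece, change variables using $dv'/\rho(v')=dv/\rho(v)$.

For (iii), let $A=U|A|$ be the polar decomposition. All matrix entries below are Borel functions. To see this, enumerate the rows of a component by walks, truncate $A$ to its first $N$ rows, and apply monotone convergence of forms. This handles functions of $|A|$, and $U$ is the strong limit of $A(\varepsilon+|A|)^{-1}$.

Restricting $Z$ to each component, we have

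$$\int_\Gamma Zj\sqrt{|dx\,dy|}=\int\langle Z\delta_y,A\delta_y\rangle\frac{dy}{\rho(y)}.$$

Taking $Z=U$ on each component, and $Z=0$ between components, gives the value (3.2).

For the reverse inequality, put $Y=U^*Z$ and $S_t=\sqrt{2/\pi}\,|A|(1+t^2|A|^2)^{-1/2}$. Since $\int_0^\infty S_t^2\,dt=|A|$ on the domain of $A$,

$$\langle Z\delta_y,A\delta_y\rangle=\int_0^\infty\langle S_tY\delta_y,S_t\delta_y\rangle\,dt\le\frac12\int_0^\infty\big(\|S_tY\delta_y\|^2+\|S_t\delta_y\|^2\big)\,dt.$$

Integrate against $dy/\rho(y)$. The function $f(y,y')=\int_0^\infty(S_tY)(y',y)^2dt$ is homogeneous of degree one in $\rho$. Hence (A.5) replaces $\|S_tY\delta_y\|^2$ by $\|Y^*S_t\delta_y\|^2$, which is at most $\|S_t\delta_y\|^2$. Finally, $\int_0^\infty\|S_t\delta_y\|^2dt=|A|(y,y)$. ∎

**Lemma A.2.** *Every admissible $X$ satisfies $\limsup k\sigma_k(X)\le3[X]$.*

*Proof.* Define a finite measure on rows by $\mu(S)=\int\sum_{x\in S}j(x,y)^2\,dy$. The oblique pieces contribute mass $[X]^2$. By Sard's theorem, the contribution of the flat pieces is carried by a null set. Given $\varepsilon>0$, there is therefore a finite union $O$ of open intervals with $|O|<\varepsilon$ and $\mu(O^c)\le[X]^2+\varepsilon$.

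Partition $O$ into intervals of length at most $\varepsilon/n$, and its complement into intervals of length at most $1/n$. This takes at most $2n+C_\varepsilon$ intervals. Let $P$ average in $x$ over each interval. Then

$$\|(1-P)X(\cdot,y)\|_{L^2}^2\le\sum_I|I|\,\big(\operatorname{osc}_IX(\cdot,y)\big)^2.$$

Let $\upsilon$ be the variation measure of this slice, so that $\operatorname{osc}_I\le\upsilon(I)$ for open $I$. The squares $I\times I$ lie in shrinking neighborhoods of the diagonal, and $\upsilon\otimes\upsilon$ charges the diagonal only at atoms. Hence, for $S=O$ and $S=O^c$,

$$\limsup_n\sum_{I\subset S}\big(\operatorname{osc}_IX(\cdot,y)\big)^2\le\sum_{x\in S}j(x,y)^2.$$

The sums on the left are at most $2\|X\|_\infty\operatorname{Var}X(\cdot,y)$. The reverse Fatou lemma gives

$$\limsup_n\,n\|(1-P)X\|_{L^2}^2\le\varepsilon\mu((0,1))+[X]^2+\varepsilon.$$

Since $n\sigma_{3n+C_\varepsilon}^2\le E_{2n+C_\varepsilon}\le\|(1-P)X\|_{L^2}^2$, letting $\varepsilon\to0$ proves the claim. ∎

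**Lemma A.3.** *Every step image satisfies $k\sigma_k(M)\to W(M)$.*

*Proof.* Regard $x$ as a point of $\mathbb R/\mathbb Z$. Then $\mathcal T_Mv=e*Bv$, where

$$Bv=\sum_i\big(a_iv/|\psi_i'|\big)\circ\psi_i^{-1}$$

is a bounded operator. For an even function $G$, let $G_h$ be the Fourier multiplier equal to $G(2\pi hk)$ at frequency $k\ne0$, and zero at $k=0$. Put $K_h[G]=B^*G_hB$. Since $\hat e(k)=1/(2\pi ik)$ for $k\ne0$ and $\hat e(0)=0$,

$$h^{-2}\mathcal T_M^*\mathcal T_M=K_h[\xi^{-2}].$$

**Traces with a frequency cutoff.** Fix an even $\chi\in C_c^\infty(\mathbb R\setminus\{0\})$ with $0\le\chi\le1$. Set

$$G=\chi\xi^{-2},\qquad K_h=K_h[G],\qquad\kappa(u)=\frac1{2\pi}\int G(\xi)e^{iu\xi}d\xi.$$

By Poisson summation and the support condition in (A.4), the kernel of $K_h$ is

$$\sum_{i,l}a_i(y)a_l(y')\,\frac1h\,\kappa\Big(\frac{\psi_i(y)-\psi_l(y')}h\Big),$$

up to an error smaller than every power of $h$. Thus, for $p\ge1$, the quantity $h\operatorname{Tr}K_h^p$ is $o(1)$ plus a finite sum, over words $(i_1,l_1,\dots,i_p,l_p)$, of the integrals

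$$h^{1-p}\int\prod_{r=1}^pa_{i_r}(y_{r-1})a_{l_r}(y_r)\kappa(u_r)\,dy_0\cdots dy_{p-1}.\tag{A.6}$$

Here $y_p=y_0$ and $u_r=(\psi_{i_r}(y_{r-1})-\psi_{l_r}(y_r))/h$.

Change variables to $(y_0,u_1,\dots,u_{p-1})$. This cancels $h^{1-p}$ and leaves an integrand bounded by $C\prod_{r<p}|\kappa(u_r)|$, so dominated convergence applies.

To find the limit, consider the walk given by $\bar y_0=y_0$ and $\bar x_r=\psi_{i_r}(\bar y_{r-1})=\psi_{l_r}(\bar y_r)$. Put $\lambda_r=d\bar x_r/dy_0$ and $\mu_r=d\bar y_r/dy_0$. Induction gives, for $r<p$,

$$y_r=\bar y_r-h\mu_r\sum_{s\le r}u_s/\lambda_s+o(h).$$

The remaining Jacobian tends to $\prod_{r<p}|\mu_r/\lambda_r|$.

If $\bar y_p\ne y_0$, then $|u_p|\to\infty$ and the integrand tends to zero. If $\bar y_p=y_0$, then $u_p\to-\lambda_p\sum_{r<p}u_r/\lambda_r$, and Fourier inversion gives

$$\int\kappa\Big(-\lambda_p\sum_{r<p}\frac{u_r}{\lambda_r}\Big)\prod_{r<p}\kappa(u_r)\,du_r=\frac1{2\pi|\lambda_p|}\int\prod_{r=1}^pG(\eta/\lambda_r)\,d\eta.$$

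Normalize $\rho(y_0)=1$. Then $|\lambda_r|=\rho(\bar x_r)$ and $|\mu_r|=\rho(\bar y_r)$, and $\mu_p=1$ for almost every closed walk. So (A.6) tends to

$$\frac1{2\pi}\iint\mathbf 1_{\bar y_p=y_0}\prod_{r=1}^pa_{i_r}(\bar y_{r-1})a_{l_r}(\bar y_r)\,\frac{\rho(\bar x_r)\rho(\bar y_r)}{\eta^2}\,\chi\Big(\frac\eta{\rho(\bar x_r)}\Big)\,d\eta\,dy_0.$$

Summing over words sums over closed walks. Let $H_\eta=\eta^{-2}A^*\chi(\eta/\rho)A$, where $\chi(\eta/\rho)$ acts diagonally on rows. We have shown that

$$h\operatorname{Tr}K_h^p\to\frac1{2\pi}\iint H_\eta^p(y_0,y_0)\,d\eta\,dy_0.\tag{A.7}$$

The operators $K_h$ are uniformly bounded. So are the $H_\eta$, because $\eta^{-1}\chi(\eta/\rho)^{1/2}A$ has uniformly bounded entries, with at most $N$ nonzero entries in each row and column. On a common spectral interval, approximate $\Phi(\lambda)$ to within $\varepsilon\lambda$ by a polynomial without constant term. The case $p=1$ of (A.7) controls the error on both sides, so

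$$h\operatorname{Tr}\Phi(K_h)\to\frac1{2\pi}\iint\Phi(H_\eta)(y_0,y_0)\,d\eta\,dy_0.\tag{A.8}$$

**Removing the cutoff.** For positive trace-class $P,Q$,

$$0\le\operatorname{Tr}\Phi(P+Q)-\operatorname{Tr}\Phi(P)\le\operatorname{Tr}\Phi(Q),$$

since $(1+P+Q)^{-1}$ is at most both $(1+P)^{-1}$ and $(1+Q)^{-1}$. Take $P=K_h$ and $Q=K_h[(1-\chi)\xi^{-2}]$. The ordered eigenvalues of $Q$ are at most $\|B\|^2$ times those of its multiplier. Hence

$$\limsup_{h\to0}h\operatorname{Tr}\Phi(Q)\le\frac1{2\pi}\int\Phi\big(\|B\|^2(1-\chi)\xi^{-2}\big)\,d\xi.$$

This tends to zero as $\chi\uparrow1$ on $\mathbb R\setminus\{0\}$.

In the same limit, monotone convergence of forms gives $\Phi(H_\eta)\uparrow\Phi(\eta^{-2}A^*A)$. Since $\int_{\mathbb R}\Phi(\sigma^2/\eta^2)\,d\eta=\pi\sigma$, equation (A.8) and Lemma A.1 yield

$$h\sum_k\Phi\big(\sigma_k(M)^2/h^2\big)\to\frac12\int\frac{|A|(y,y)}{\rho(y)}\,dy=\frac\pi2W(M).$$

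Karamata's theorem completes the proof. ∎

### A.2. Proofs for Theorem 2

**Problem setting.** Let $\Omega$ be compact and convex with nonempty interior, and write $W(\Omega)=W(\mathbf 1_\Omega)$. Up to null sets, $\Gamma$ consists of the boundary points with an oblique tangent, and $j=\pm1$. Every component is a path or a cycle.

Start from a column $z_0=y$ that meets the interior. Follow the graph in both directions to obtain $\dots,z_{-1},z_0,z_1,\dots$, taking the endpoint with larger $x$ as the positive direction. The walk repeats if the component is a cycle. It stops if it reaches a tangent parallel to an axis. Almost every walk avoids the countably many corners.

Put $\rho_r=|dz_r/dy|$, and let $J_y$ be the Jacobi matrix with zero diagonal and off-diagonal entries $\sqrt{\rho_r\rho_{r+1}}$. Outside the range of the walk, set $\rho_r=0$. Walks are reversible, so $y\mapsto z_r$ is at most two-to-one. Hence

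$$\int\rho_r\,dy\le2\operatorname{diam}\Omega.\tag{A.9}$$

By Fatou's lemma, $\liminf(\rho_r+\rho_{r+1})<\infty$ at both ends for almost every $y$. Carleman's criterion shows that $J_y$ is essentially self-adjoint. Define

$$\overline W(\Omega)=\frac1\pi\int|J_y|(0,0)\,dy.$$

This is (3.2) with every cycle unrolled into an infinite periodic path.

**Theorem A.2.**

*(i) $\overline W$ is continuous in the Hausdorff metric.*

*(ii) $\frac\pi4\overline W\le W\le\overline W$, and $W<\overline W$ if and only if $\Omega$ is resonant.*

*(iii) Let $\Omega_\nu$ be an ellipse with semiaxes $a\ne b$, rotated by $\nu$. Define $\beta\in(0,\pi)$ by*

$$\cot\beta=\frac{b^2-a^2}{2ab}\sin2\nu.$$

*Then $\Omega_\nu$ is resonant exactly when $\beta/\pi$ is rational, and for every $\nu$,*

$$\lim_{\nu'\to\nu,\ \nu'\ne\nu}W(\Omega_{\nu'})=\overline W(\Omega_\nu).$$

*Proof.* (i) Let $\Omega_n\to\Omega$. Fix an interior column $y$ of $\Omega$ outside the exceptional sets of all these bodies.

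Endpoints of interior chords converge. Supporting lines converge at every limiting point where the supporting line is unique. Thus each finite portion of the walk converges, together with its widths. Where the limiting walk stops, its tangent is perpendicular to the incoming chord, so the next width for $\Omega_n$ tends to zero.

Consequently $J_{y,n}v\to J_yv$ in $\ell^2(\mathbb Z)$ for each finitely supported $v$ on the limiting walk. For nonreal $z$, essential self-adjointness lets us choose such a $v$ with $(J_y-z)v$ arbitrarily close to $\delta_0$. It follows that $(J_{y,n}-z)^{-1}\delta_0\to(J_y-z)^{-1}\delta_0$.

The spectral measures at $\delta_0$ therefore converge weakly. Their second moments, $\rho_{-1}+\rho_1$, also converge, so $|J_{y,n}|(0,0)\to|J_y|(0,0)$. Finally, $|J_{y,n}|(0,0)$ is at most the square root of the second moment. By (A.9), these functions of $y$ are bounded in $L^2$, so their integrals converge.

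(ii) On a path, a diagonal change of signs identifies $J_y$ with $\left(\begin{smallmatrix}0&A\\A^*&0\end{smallmatrix}\right)$, normalized by $\rho(y)=1$. Paths therefore contribute equally to $W$ and $\overline W$.

On a cycle, let $A_\theta$ be $A$ with one nonzero entry multiplied by $e^{i\theta}$. The Fourier transform along the periods decomposes the unrolled matrix into the matrices $A_\theta$. The diagonal entries of its absolute value, summed over the columns of one period, thus give

$$\overline N=\frac1{2\pi}\int_0^{2\pi}\|A_\theta\|_*\,d\theta.$$

Let $\Sigma$ be the sum of the column widths on the cycle. Apply (A.5) with $f(y,y')=|A|(y,y)\rho(y')/\Sigma$, and likewise for the unrolled matrix. The columns on cycles contribute

$$\frac1\pi\int\frac{\|A\|_*}\Sigma\,dy\quad\text{to }W,\qquad\frac1\pi\int\frac{\overline N}\Sigma\,dy\quad\text{to }\overline W.$$

Lemma A.4 now proves (ii).

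(iii) Write $\Omega_\nu=\{p:p^*Qp\le1\}$. The map $Q^{1/2}$ takes it to the unit disc. It takes the coordinate directions to directions at angle $\beta$, since $Q_{12}/\sqrt{\det Q}=\cot\beta$.

On the circle, exchanging the endpoints of parallel chords is a reflection. The product of our two reflections is a rotation by $\pm2\beta$. If $\beta/\pi$ is irrational, there are no cycles. If it is rational with reduced denominator $m$, almost every component is a cycle with $m$ columns. Lemma A.4 then gives

$$0<\overline W-W\le\frac4{\pi m^2}\,W.$$

Only finitely many angles modulo $\pi$ have denominator below a given bound. Together with (i), this proves the limit. ∎

**Remark.** The function $\beta(\nu)$ is analytic and nonconstant, so the resonant angles are countable and dense. By (ii) and (iii), each is a strict local minimum of $W$.

#### A.2.1. Supporting Results

**Lemma A.4.** *On a cycle of a convex body with $m\ge2$ columns,*

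$$1<\frac{\overline N}{\|A\|_*}\le\min\Big\{\frac4\pi,\ 1+\frac4{\pi m^2}\Big\}.$$

*Proof.* Let $\gamma$ be the geometric mean of the $2m$ widths. The cycle has two perfect matchings, and the absolute values of the entries in either one have product $\gamma^m$. Testing against a signed permutation matrix and using the AM–GM inequality gives

$$\|A\|_*\ge m\gamma.\tag{A.10}$$

Each column enters $\Omega$ once and leaves it once, so its two jumps have opposite signs. Hence $A^*\rho^{-1/2}=0$, and the two terms of $\det A$ cancel. It follows that $|\det A_\theta|=\gamma^m|1-e^{i\theta}|$.

By the Cauchy–Binet formula, $\Delta_\theta(t)=\det(1+t^2A_\theta^*A_\theta)$ is the sum of the squared moduli of all minors, with weight $t^{2k}$ on those of order $k$. A proper minor is supported on a union of paths, which has at most one perfect matching. Its modulus is therefore independent of $\theta$, and

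$$\Delta_\theta(t)=\Delta_0(t)+(t\gamma)^{2m}|1-e^{i\theta}|^2.$$

Coulson's formula gives $\|A_\theta\|_*>\|A\|_*$ for $0<\theta<2\pi$. This proves the lower bound.

Deleting a row $x$ and a column $y$ leaves paths with even numbers of vertices. The corresponding squared minor is $\gamma^{2m}/(\rho(x)\rho(y))$. By AM–GM, $\Delta_0(t)\ge m^2(t\gamma)^{2m-2}$. Hence

$$\frac{\Delta_\theta(t)}{\Delta_0(t)}\le1+\frac{t^2\gamma^2|1-e^{i\theta}|^2}{m^2},\qquad\text{so}\qquad\|A_\theta\|_*-\|A\|_*\le\frac{\gamma|1-e^{i\theta}|}m.$$

The mean of $|1-e^{i\theta}|$ is $4/\pi$. With (A.10), this gives the bound $1+4/(\pi m^2)$, which is less than $4/\pi$ when $m\ge3$.

When $m=2$, the matrix $A$ has rank one. Using (A.10) again,

$$\|A_\theta\|_*^2=\|A\|_{\mathrm F}^2+2|\det A_\theta|\le\|A\|_*^2\big(1+\sin\tfrac\theta2\big).$$

On $[0,2\pi]$, the function $\sqrt{1+\sin(\theta/2)}=\cos(\theta/4)+\sin(\theta/4)$ has mean $4/\pi$. ∎

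### A.3. Proofs for Theorem 3

By symmetry it suffices to consider $0\le\nu\le\pi/4$. Clearly $W(X_0)=0$.

**Theorem A.3.** *We have $W(X_{\pi/4})=2/\pi$. For $0<\nu<\pi/4$, put $q=\tan\nu$ and*

$$R(z)=\sum_{k\ge0}\frac{q^{2k^2}z^k}{(1-q^2)(1-q^4)\cdots(1-q^{2k})}.$$

*Then (3.3) holds, and*

$$W(X_\nu)=\frac{2\sqrt2(\cos\nu-\sin\nu)}{\pi^2}\int_0^\infty\log\Big[R(qt^2)^2+2qt^2R(qt^2)R(q^3t^2)\Big]\frac{dt}{t^2}.$$

*Proof.* At $\nu=\pi/4$, the image is the diamond $|x|+|y|\le1$. Almost every component is a cycle with two columns and all widths equal to one. Here $|A|(y,y)=1$, so $W=2/\pi$. This agrees with the eigenvalues found in [1].

For $0<\nu<\pi/4$, write $s=\sin\nu$ and $c=\cos\nu$. Temporarily rescale to side one, with vertices $(s,0)$, $(s+c,s)$, $(c,s+c)$ and $(0,c)$. Call a row or column *central* if its coordinate lies in $(s,c)$.

Each side of the square has projections of lengths $c$ and $s$. Orient its graph edges from the longer projection to the shorter, so that following an edge multiplies the width by $q$. A central line then has two outgoing edges. Almost every other line meeting the square has one incoming edge and one outgoing edge.

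Each central line is therefore the center of a two-sided infinite path with widths $q^{|r|}$, $r\in\mathbb Z$, and these paths are disjoint. The lines on them have total measure

$$2(c-s)\sum_{r\in\mathbb Z}q^{|r|}=2(c+s).$$

This accounts for almost every row and column meeting the square.

Let $S$ be the adjacency matrix of $\mathbb Z$, let $D=\operatorname{diag}(q^{|r|})$, and put $J=D^{1/2}SD^{1/2}$. Each component has $\|A\|_*=\frac12\|J\|_*$. Use (A.5) to move each column's contribution to its central line. Restoring the side length $\sqrt2$ gives

$$W(X_\nu)=\frac{\sqrt2\,(c-s)}\pi\,\|J\|_*.\tag{A.11}$$

The symbol of $S$ is $2\cos\theta$, so $|S|(r,r)=4/\pi$ and $(\operatorname{sgn}S)(r,r\pm1)=2/\pi$. We test against $\operatorname{sgn}S$ for a lower bound, and split $S$ into its positive and negative parts for an upper bound:

$$\frac8\pi\,\frac{\sqrt q}{1-q}=\operatorname{Tr}(J\operatorname{sgn}S)\le\|J\|_*\le\operatorname{Tr}(D|S|)=\frac4\pi\,\frac{1+q}{1-q}.$$

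Substituting in (A.11) gives (3.3).

Finally, Cauchy–Binet expresses $\det(1+t^2A^*A)$ as a weighted sum over finite matchings of the path. For $r\ge0$, the edge $(r,r+1)$ and its mirror image have weight $t^2q^{2r+1}$.

The series $R(z)$ counts finite sets of positive integers with no two consecutive, with weight $zq^{2r}$ for each element $r$. To see this, subtract $1,3,\dots,2k-1$ from the ordered elements. Matchings that avoid vertex $0$ thus contribute $R(qt^2)^2$. Those that cover it contribute $2qt^2R(qt^2)R(q^3t^2)$. Coulson's formula and (A.11) finish the proof. ∎

### A.4. Proofs for Theorem 4

Minimizing (3.4) over $U,V$ gives $E_F(X\circ\tau_{-\phi})$. A local minimizer of this function of $\phi$, paired with optimal factors, is therefore a local minimizer of (3.4).

**Theorem A.4.**

*(i) For each $F\ge1$, as $\varepsilon\to0$,*

$$E_F(X_{\pi/4+\varepsilon})=E_F(X_{\pi/4})+\Big(\frac{4F}3-\frac{16}{\pi^2}\sum_{k=1}^F\frac1{(2k-1)^2}\Big)\varepsilon^2+O_F(|\varepsilon|^3).$$

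*The coefficient of $\varepsilon^2$ is negative for $F=1$ and positive for $F\ge2$. In the latter case, (3.4) with $X=X_{\pi/4}$ has a local minimum of positive loss at $\phi=0$, although its global minimum is zero.*

*(ii) Let $\Omega_\nu$ be a rotating noncircular ellipse and $I$ an open interval. For all sufficiently large $F$, the function $\nu\mapsto E_F(\mathbf 1_{\Omega_\nu})$ has a local minimum in $I$. For all sufficiently large $n$, so does the nuclear norm of its $n\times n$ matrix of pixel averages, taken on a fixed square containing every $\Omega_\nu$.*

*Proof.* (i) Let $\mathcal T_\varepsilon$ be the operator with kernel $X_{\pi/4+\varepsilon}$ on $L^2[-1,1]$. As shown in [1], $\mathcal T_0$ vanishes on odd functions. On even functions, it has orthonormal eigenfunctions and eigenvalues

$$g_k(x)=\cos\omega_kx,\qquad\lambda_k=\frac{2(-1)^{k-1}}{\omega_k},\qquad\omega_k=(k-\tfrac12)\pi.$$

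**Reduction to Rayleigh quotients.** Central symmetry implies that $\mathcal T_\varepsilon$ preserves parity. Each of the reflections $(x,y)\mapsto(y,x)$ and $(x,y)\mapsto(x,-y)$ reverses $\varepsilon$. Thus $\mathcal T_\varepsilon^*=\mathcal T_{-\varepsilon}$, and $\mathcal T_{-\varepsilon}=\mathcal T_\varepsilon$ on even functions. In particular, the even part is self-adjoint.

The kernel of $\mathcal T_\varepsilon-\mathcal T_0$ is supported on a set of length $O(|\varepsilon|)$ in every row and column. Schur's test gives $\|\mathcal T_\varepsilon-\mathcal T_0\|=O(|\varepsilon|)$. For small $\varepsilon$, the first $F$ singular values therefore come from simple eigenvalues of the even part near $\lambda_1,\dots,\lambda_F$.

Suppose that $x$ is at distance at least $2|\varepsilon|$ from $\{0,\pm1\}$. No vertex crosses row $x$ as the perturbation $t$ ranges over $[-|\varepsilon|,|\varepsilon|]$. So $t\mapsto\mathcal T_tg_k(x)$ has second derivative $O_k(1)$ on this interval. It is also even, which gives $(\mathcal T_\varepsilon-\mathcal T_0)g_k(x)=O_k(\varepsilon^2)$.

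The remaining rows have measure $O(|\varepsilon|)$, and on them the difference is $O(|\varepsilon|)$. Hence

$$\|\mathcal T_\varepsilon g_k-\lambda_kg_k\|^2=O_k(|\varepsilon|^3).$$

Replacing $\lambda_k$ by $r_k(\varepsilon)=\langle g_k,\mathcal T_\varepsilon g_k\rangle$ can only decrease this residual. By Kato–Temple, the perturbed eigenvalue is $r_k(\varepsilon)+O_k(|\varepsilon|^3)$.

**The second derivative.** The rotated diamond stays inside $[-1,1]^2$. So $r_k(\varepsilon)$ is the integral over it of the smooth function $w=\cos(\omega_kx)\cos(\omega_ky)$, and $r_k$ is smooth and even.

Let $L=x\partial_y-y\partial_x$ be the generator of rotations. On the side $x+y=1$,

$$Lw=\frac{(-1)^{k-1}\omega_k}2\,(1-2x-\cos2\omega_kx),$$

and the outward flux of the vector field $(-y,x)$ is $(2x-1)\,dx$. The four sides contribute equally, so the divergence theorem gives

$$r_k''(0)=\int_{|x|+|y|\le1}L^2w=4\int_0^1(2x-1)\,Lw\,dx=2(-1)^{k-1}\omega_k\Big(\frac1{\omega_k^2}-\frac13\Big).$$

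It follows that

$$\sigma_k(X_{\pi/4+\varepsilon})^2=\lambda_k^2+\big(\lambda_k^2-\tfrac43\big)\varepsilon^2+O_k(|\varepsilon|^3).$$

The square has area $2$, so $E_F=2-\sum_{k\le F}\sigma_k^2$. This proves the expansion.

For $F=1$, the coefficient is $4/3-16/\pi^2<0$. For $F\ge2$, it exceeds $8/3-2>0$, because $\sum_k\lambda_k^2=2$. Finally, $E_F(X_{\pi/4})>0=E_F(X_0)$.

(ii) Choose a resonant angle $\nu_0\in I$. By Theorem A.2, there are angles $\nu_-<\nu_0<\nu_+$ in $I$ with $W(\Omega_{\nu_\pm})>W(\Omega_{\nu_0})$. Apply Theorem A.1 at these three angles. For large $F$, or large $n$, the objective is smaller at $\nu_0$ than at either endpoint. It is continuous in $\nu$, so its minimum on $[\nu_-,\nu_+]$ is attained in the interior. ∎
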